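# A DESIGN CRITERION FOR STRONG CONVERGENCE OF KERNEL ESTIMATES OF REGRESSION FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $m_n(x)$ be the kernel estimate of $m(x)=E(Y\mid X=x)$ from an i.i.d. sample in $R^d\times R$, with arbitrary window widths $h_n\to0$. The kernel lies between two positive multiples of the indicator of the unit ball. We assume either that it is radially nonincreasing, or that the expected number of observations in the window grows faster than $\log n$. Let $\Phi(t)=te^{g(t)}$, where $g$ is concave and nondecreasing and $g(0)=0$. For every distribution $\mu$ of $X$, we give a necessary and sufficient condition on $\mu$ and $(h_n)$ for $m_n(X)\to m(X)$ a.s. to hold for all $Y$ in the Orlicz class of $\Phi$. The class $E|Y|<\infty$ is included. If $\mu$ is doubling at almost every point, the condition reduces to a bound on the area of a union of rectangles; otherwise this reduction can fail. For every $\mu$ we also obtain the critical order of moments and an explicit criterion for exponential moments.

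## § 1. Introduction

Consider i.i.d. random vectors $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ in $R^d\times R$ with $E|Y|<\infty$. The law $\mu$ of $X$ is called the design, and "a.e." always refers to $\mu$. For a kernel $K$ and positive window widths $h_n\to0$, the kernel estimate of $m(x)=E(Y\mid X=x)$ is

$$m_n(x)=\sum_{i=1}^nK\Big(\frac{X_i-x}{h_n}\Big)Y_i\Big/\sum_{i=1}^nK\Big(\frac{X_i-x}{h_n}\Big),\tag{1}$$

with $0/0=0$. We ask when

$$m_n(x)\to m(x)\quad\text{a.s., for a.e. }x.\tag{2}$$

By Fubini's theorem this is the same as $m_n(X)\to m(X)$ a.s.

For bounded $Y$, (2) was obtained by Devroye [1], and for more kernels by Greblicki, Krzyżak and Pawlak [2]. Zhao and Fang [3] proved it for every design in two unbounded cases:

- $E|Y|^p<\infty$ and $nh_n^d\ge cn^\alpha$, with $1/p<\alpha<1$;
- $E\exp(c|Y|^\lambda)<\infty$ and $nh_n^d\ge c(\log n)^{1+\alpha}$, with $\alpha>1/\lambda$.

Further results are due to Stute [4] and to Kozek, Leslie and Schuster [5]. The paper [5] is the closest to ours: it asks for minimal assumptions, with and without restrictions on $\mu$, and weakens the known sufficient conditions. See also [6, Chapter 25] and [7]. We know of no earlier condition that is necessary and sufficient for a given design. We supply one here, without assuming that $h_n$ is monotone or regular.

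The norm may be the Euclidean or the maximum norm. Let $B(x,h)$ be the closed ball, $B_n(x)=B(x,h_n)$ and $p_n(x)=\mu(B_n(x))$. We use the kernels of [1] and [3], with the radius scaled to one: $K$ is Borel and

$$c_1I(\|x\|\le1)\le K(x)\le c_2I(\|x\|\le1),\qquad 0<c_1\le c_2<\infty.\tag{3}$$

For the sufficiency parts of our results we also need

$$K(x)\text{ is a nonincreasing function of }\|x\|,\quad\text{or}\quad np_n(x)/\log n\to\infty\ \text{ a.e.}\tag{4}$$

A *moment function* is a function $\Phi(t)=te^{g(t)}$, where $g$ is concave and nondecreasing on $[0,\infty)$ and $g(0)=0$. Examples are $t$, $t\log(e+t)$, $t(1+t)^{p-1}$ for $p\ge1$, and $t\exp(t^\lambda)$ for $0<\lambda\le1$. We write $Y\in L_\Phi$ if $E\Phi(c|Y|)<\infty$ for some $c>0$.

With $\mu$, $K$ and $(h_n)$ fixed, the estimate is *consistent on* a class of responses if (2) holds for every $(X,Y)$ with $X\sim\mu$ and $Y$ in the class. If $Y\equiv1$, then $m_n(x)=0$ with probability $(1-p_n(x))^n$. So consistency on any class containing the constants requires

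$$np_n(x)\to\infty\quad\text{a.e.}\tag{5}$$

An observation $X_i=u$ in $B_n(x)$, $n\ge i$, enters $m_n(x)$ with nominal weight $1/(np_n(x))$. The points at which it ever has nominal weight at least $1/t$ form the set

$$D_i(u,t)=\{x:\ \|x-u\|\le h_n\text{ and }np_n(x)\le t\text{ for some }n\ge i\}.$$

For a Borel set $G$ put

$$N_G(u,t)=\sum_{i=1}^\infty\mu\big(G\cap D_i(u,t)\big).$$

**Theorem 1.** *Let $\mu$ be any design, let $h_n\to0$, assume (3) and (4), and let $\Phi$ be a moment function. The estimate is consistent on $L_\Phi$ if and only if (5) holds and, for every $\varepsilon>0$, there is a Borel set $G$ with $\mu(G)>1-\varepsilon$ such that*

$$N_G(u,t)=O(\Phi(\varepsilon t))\quad(t\to\infty)\quad\text{for a.e. }u\in G.\tag{6}$$

*If (5) holds and the latter condition fails, there is a response with $m\equiv0$ and $E\{\Phi(c|Y|)\mid X\}\le1$ for some $c>0$, such that $P(m_n(x)\to0)=0$ for all $x$ in a set of positive measure.*

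Thus neither smoothness of $m$ nor bounded conditional moments can replace the criterion.

For many designs the set $G$ can be eliminated. Let $A(x,t)$ be the area of the union of those rectangles $[0,n]\times[0,p_n(x)]$ whose own area is at most $t$. With $\sup\emptyset=0$,

$$A(x,t)=\sum_{i=1}^\infty\sup\{p_n(x):\ n\ge i,\ np_n(x)\le t\}.$$

**Theorem 2.** *In the setting of Theorem 1, suppose that*

$$\limsup_{n\to\infty}\mu(B(x,2h_n))/p_n(x)<\infty\quad\text{a.e.}\tag{7}$$

*Then the estimate is consistent on $L_\Phi$ if and only if (5) holds and, for a.e. $x$,*

$$A(x,t)=O(\Phi(\varepsilon t))\quad(t\to\infty)\quad\text{for every }\varepsilon>0.\tag{8}$$

*Without (7), conditions (5) and (8) are not sufficient, even for $d=1$, $\Phi(t)=t$ and the uniform kernel.*

Jamison, Orey and Pruitt [8] showed that weighted means obey the strong law for all integrable i.i.d. variables exactly when the number of terms that ever receive weight at least $1/t$ is $O(t)$. The area $A(x,t)$ is the expected number of observations that ever receive nominal weight at least $1/t$ at $x$. So Theorem 2 is the regression analogue of their theorem, and its last sentence shows that the analogy breaks down for general designs.

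For the two kinds of moments considered in [3], explicit answers are available without (7). Put

$$a_k(x)=\min_{2^k\le n<2^{k+1}}np_n(x),\qquad R(x,t)=\#\{k\ge0:\ a_k(x)\le t\}.$$

**Theorem 3.** *Let $\mu$ be any design, let $h_n\to0$, and assume (3), (4) and (5).*

(i) *Put*

$$\kappa=\operatorname*{ess\,sup}_x\ \limsup_{t\to\infty}\frac{\log^+R(x,t)}{\log t}\in[0,\infty].$$

*The estimate is consistent on the class $E|Y|^p<\infty$ if $p>1+\kappa$, and is not if $1\le p<1+\kappa$.*

(ii) *Let $\lambda>0$. The estimate is consistent on the class of $Y$ with $E\exp(c|Y|^\lambda)<\infty$ for some $c>0$ if and only if*

$$\log^+R(x,t)=o\big(t^{\min(\lambda,1)}\big)\quad\text{a.e.}$$

*The condition for $\lambda=1$ is already necessary for consistency on bounded responses.*

Part (i) leaves the value $p=1+\kappa$ to Theorems 1 and 2. It contains both theorems of [3], because $\inf_np_n(x)/h_n^d>0$ a.e. by [1, Lemma 2.2]. If $nh_n^d\ge cn^\alpha$ for any $\alpha>0$, then (4) holds and $\kappa=0$, so every $p>1$ suffices. If $nh_n^d\ge c(\log n)^{1+\alpha}$ for any $\alpha>0$, then (4) holds and $\kappa\le1/(1+\alpha)$, so a second moment replaces the exponential one.

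The last theorem shows how the required moment changes with the design.

**Theorem 4.** *Let $d=1$ and $0<q\le1/2$. Let $\mu$ be the law of $\sum_{l\ge1}2\xi_l3^{-l}$, where the $\xi_l$ are independent and $P(\xi_l=1)=q=1-P(\xi_l=0)$. Let $K$ satisfy (3), let $h_n=n^{-\delta}$ with $\delta>0$, and put*

$$\delta_1=\frac{\log3}{\log(1/q)},\qquad\delta_2=\frac{\log3}{-q\log q-(1-q)\log(1-q)}.$$

(i) *If $\delta<\delta_1$, then $E|Y|<\infty$ implies (2).*

(ii) *If $\delta_1\le\delta<\delta_2$, then $E\{|Y|\log\log(e^e+|Y|)\}<\infty$ implies (2). The estimate is not consistent on $L_\Phi$ for any moment function $\Phi(t)=o(t\log\log t)$.*

(iii) *If $\delta\ge\delta_2$, then (2) fails for $Y\equiv1$.*

For $q>1/3$, part (i) includes exponents $\delta>1$. There $nh_n\to0$, so no distribution-free theorem can apply.

## § 2. Proof of the Theorems

We use the following notation.

- $c$ and $C$ are positive constants that may change from line to line.
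- $a\asymp b$ means $cb\le a\le Cb$.
- $x$ lies in the support of $\mu$, and is omitted as an argument when fixed.
- $K_n(u)=K((u-x)/h_n)$.

The functions $p_n$ are upper semicontinuous, so the sets $D_i(u,t)$ are jointly Borel in $(x,u)$.

**Lemma 1.** *If $f$ is $\mu$-integrable, then for a.e. $x$*

$$\lim_{h\to0}\frac1{\mu(B(x,h))}\int_{B(x,h)}|f(u)-f(x)|\,\mu(du)=0.$$

This is the differentiation theorem; see [9, p. 191] or [3, Lemma 1].

**Lemma 2** (Freedman [10]). *Let $\zeta_1,\dots,\zeta_N$ be independent and centered, with $|\zeta_i|\le1$ and $\sum E\zeta_i^2\le v$. Then for $s>0$*

$$P\Big(\max_{n\le N}\Big|\sum_{i\le n}\zeta_i\Big|\ge s\Big)\le2\exp\Big(-\frac{s^2}{2(v+s)}\Big).$$

**Lemma 3.** *Let $H_i$ be independent events with $\sum P(H_i)=\infty$. If $H_i'\subset H_i$ and $P(H_i')\ge cP(H_i)$ for all large $i$, then $P(H_i'\text{ i.o.})>0$.*

*Proof.* For large $i\ne j$ we have $P(H_i'H_j')\le c^{-2}P(H_i')P(H_j')$. Apply the Kochen–Stone inequality [11], which bounds $P(H_i'\text{ i.o.})$ below by

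$$\limsup_n\Big(\sum_{i\le n}P(H_i')\Big)^2\Big/\sum_{i,j\le n}P(H_i'H_j').\qquad∎$$

The next lemma turns a bound on $G$ into a bound on the whole space. Its proof uses the cones of Stone [12].

**Lemma 4.** *There is a constant $\gamma$, depending only on the norm, such that for every nonempty compact $G$, every $u\in R^d$ and every $t>0$,*

$$N_G(u,t)\le\gamma\sup_{v\in G}N_G(v,t).$$

*Proof.* Cover the unit sphere by $\gamma$ closed subsets of diameter at most 1, and let $\Gamma_1,\dots,\Gamma_\gamma$ be the closed cones they generate. If $a,b\in\Gamma_l$ and $0<\|a\|\le\|b\|$, then

$$\|b-a\|\le(\|b\|-\|a\|)+\|a\|\,\Big\|\frac b{\|b\|}-\frac a{\|a\|}\Big\|\le\|b\|.$$

The bound $\|b-a\|\le\|b\|$ is trivial for $a=0$.

If $G\cap(u+\Gamma_l)$ is nonempty, let $v_l$ be a point of it nearest to $u$. Every $x$ in this set satisfies $\|x-v_l\|\le\|x-u\|$. Hence $G\cap(u+\Gamma_l)\cap D_i(u,t)\subset G\cap D_i(v_l,t)$. Sum over $i$ and $l$. ∎

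The following is a form of the factorization theorem of Nikishin [13] and Maurey [14]. We include the usual minimax proof.

**Lemma 5.** *Let $\mathcal F$ be a nonempty family of nonnegative, a.e. finite, measurable functions, closed under countable convex combinations. For every $\varepsilon>0$ there is a Borel set $G$ with $\mu(G)>1-\varepsilon$ and $\sup_{f\in\mathcal F}\int_Gf\,d\mu<\infty$.*

*Proof.* There is an $M$ with $\mu(f>M)\le\varepsilon/3$ for all $f\in\mathcal F$. Otherwise we could choose $f_s$ with $\mu(f_s>4^s)>\varepsilon/3$, and $\sum_{s\ge1}2^{-s}f_s$ would be infinite on a set of measure at least $\varepsilon/3$.

Let $\mathcal F_0$ be the convex set of bounded nonnegative measurable functions dominated by a member of $\mathcal F$. The set

$$\mathcal W=\Big\{\chi:\ 0\le\chi\le1,\ \int\chi\,d\mu\ge1-\varepsilon/3\Big\}$$

is convex and weak-star compact in $L^\infty(\mu)$. For $f\in\mathcal F_0$, the function $\chi=I(f\le M)$ lies in $\mathcal W$ and $\int f\chi\,d\mu\le M$.

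By the minimax theorem [15] for this bilinear form, a single $\chi\in\mathcal W$ satisfies $\int f\chi\,d\mu\le M$ for all $f\in\mathcal F_0$. Monotone convergence extends this to $\mathcal F$. Take $G=\{\chi\ge1/2\}$, whose complement has measure at most $2\varepsilon/3$. ∎

**Proof of Theorem 1.** *Sufficiency.* Fix $\varepsilon\in(0,1)$ and put $y_j=\varepsilon2^j$ for $j\ge0$. The function $N_G(u,t)$ increases with $G$ and with $t$. By (6) and inner regularity, there is a compact $G_\varepsilon$ with $\mu(G_\varepsilon)>1-\varepsilon$ on which $\sup_jN_{G_\varepsilon}(\cdot,2^j)/\Phi(y_j)$ is bounded. Lemma 4 gives

$$N_{G_\varepsilon}(u,2^j)\le C\Phi(y_j)\qquad\text{for all }u\in R^d,\ j\ge0.\tag{9}$$

Along $\varepsilon=2^{-s}$, almost every $x$ belongs to all but finitely many $G_\varepsilon$.

Call a pair $(k,j)$ of nonnegative integers a *cell* of $x$ if some $n$ satisfies

$$2^k\le n<2^{k+1},\qquad2^{j-1}<np_n(x)\le2^j.$$

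Let $B_{kj}(x)$ be the largest ball $B_n(x)$ among these $n$, and put $B_{kj}(x)=\emptyset$ if $(k,j)$ is not a cell. By (5), every large $n$ belongs to a cell. Each $k$ occurs in only finitely many cells, and for every cell

$$2^{j-2}<2^k\mu(B_{kj}(x))\le2^j.\tag{10}$$

If $u\in B_{kj}(x)$, then $x\in D_i(u,2^j)$ for $2^{k-1}<i\le2^k$. Therefore

$$\sum_k2^k\mu\{x\in G_\varepsilon:\ u\in B_{kj}(x)\}\le2N_{G_\varepsilon}(u,2^j).$$

By (9) and Fubini's theorem, any nonnegative random variables $U_j$ defined together with $X$ satisfy

$$\int_{G_\varepsilon}\sum_{k,j}2^kE\{U_jI(X\in B_{kj}(x))\}\,\mu(dx)\le C\sum_j\Phi(y_j)EU_j.\tag{11}$$

We first treat bounded responses. Take $U_j=2^{-j}\exp(-\eta2^j)$ in (11). Since $g(y)\le g(1)(1+y)$, the right side is finite when $\varepsilon g(1)<\eta$. Using (10) and letting $\varepsilon\to0$, we obtain for a.e. $x$

$$\sum_{\text{cells }(k,j)}\exp(-\eta2^j)<\infty\qquad\text{for every }\eta>0.\tag{12}$$

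Suppose $0\le Y\le1$. We claim that for a.e. $x$

$$\frac1{np_n}\sum_{i=1}^n\{Y_iK_n(X_i)-EYK_n(X)\}\to0\quad\text{a.s.}\tag{13}$$

Let $1/\eta$ be a positive integer. By Lemma 2, the modulus of the left side exceeds $c_2\eta$ with probability at most $2\exp(-\eta^2np_n/4)$. This is summable under the second alternative in (4), which proves (13) in that case.

Under the first alternative, $K_n=\int_0^{c_2}I(K_n>s)\,ds$, and each set $\{K_n>s\}$ is empty or is an open or closed ball about $x$ inside $B_n(x)$. Fix a cell. Consider the open and closed balls whose radii are the quantiles of orders $\eta,2\eta,\dots,1$ of $\|X-x\|$ given $X\in B_{kj}$, together with $\emptyset$ and $B_{kj}$. These are at most $2/\eta+2$ sets. Every ball $B$ about $x$ inside $B_{kj}$ satisfies $B'\subset B\subset B''$ for two of them with $\mu(B''\setminus B')\le\eta\mu(B_{kj})$.

Apply Lemma 2 to each of these finitely many sets, with $v=2^{j+1}$ and $s=\eta2^j$. By (10) and $Y\ge0$, outside an event of probability at most $(4/\eta+4)\exp(-\eta^22^j/6)$ we have

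$$\Big|\sum_{i=1}^n\{Y_iI(X_i\in B)-EYI(X\in B)\}\Big|\le3\eta2^j$$

for all such $B$ and all $n<2^{k+1}$. These probabilities are summable over the cells by (12). Since $2^j<2np_n$ for $n$ in the cell, (13) follows from the Borel–Cantelli lemma.

We have $EK_n(X)\ge c_1p_n$, and Lemma 1 gives $EYK_n(X)/EK_n(X)\to m(x)$ a.e. Applying (13) to $Y$ and to the constant 1, and using linearity, we get (2) for every bounded response. We also get, for a.e. $x$,

$$\liminf_n\frac1{np_n}\sum_{i=1}^nK_n(X_i)\ge c_1\quad\text{a.s.}\tag{14}$$

Now let $Y\in L_\Phi$. After rescaling, $E\Phi(|Y|)<\infty$. For an integer $M$ put

$$Z=|Y|I(|Y|>M),\qquad\psi_M(x)=E\{\Phi(Z)\mid X=x\},$$

and define $Z_i$ likewise. Fix $x\in G_\varepsilon$ with $\psi_M(x)<\varepsilon/2$ at which Lemma 1 holds for $\psi_M$. By (10), all but finitely many cells satisfy

$$2^{k+1}E\{\Phi(Z)I(X\in B_{kj})\}\le y_j.\tag{15}$$

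For such a cell let

$$S=\sum_{i<2^{k+1}}Z_iI(Z_i\le y_j,\ X_i\in B_{kj}).$$

As $\Phi(z)\ge z$, we have $ES\le y_j$. Chebyshev's inequality gives

$$P(S>2y_j)\le2^{k+1}y_j^{-2}E\{Z^2I(Z\le y_j,\ X\in B_{kj})\}.\tag{16}$$

Put $\tau=g(y_j)/y_j$. For $0\le z\le y_j$, concavity gives $\tau z\le g(z)$, so $e^{\tau z}-1\le\tau ze^{\tau z}\le\tau\Phi(z)$. By (15), $Ee^{\tau S}\le e^{\tau y_j}$, and hence

$$P(S>2y_j)\le e^{-\tau y_j}=y_j/\Phi(y_j).\tag{17}$$

We combine the two bounds by the stopping argument of Hoffmann-Jørgensen [16]. The first partial sum of $S$ that exceeds $2y_j$ is at most $3y_j$. If $S>5y_j$, the remaining terms must therefore add up to more than $2y_j$. The terms are independent and nonnegative, so

$$P(S>5y_j)\le P(S>2y_j)^2.$$

Bound one factor by (16) and the other by (17), and add the probability that some term was truncated. This yields

$$P\Big(\sum_{i<2^{k+1}}Z_iI(X_i\in B_{kj})>5y_j\Big)\le2^{k+1}E\{U_jI(X\in B_{kj})\},\tag{18}$$

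where now

$$U_j=I(Z>y_j)+\frac{Z^2}{y_j\Phi(y_j)}I(Z\le y_j).$$

Summing two geometric series gives $\sum_j\Phi(y_j)U_j\le2\Phi(Z)+2Z$, which is integrable. By (11), the right side of (18) is summable over the cells for a.e. $x\in G_\varepsilon$. Thus, for a.e. $x\in G_\varepsilon$ with $\psi_M(x)<\varepsilon/2$, almost surely

$$\sum_{i=1}^nZ_iI(X_i\in B_n(x))\le10\varepsilon np_n(x)\quad\text{for all large }n.$$

Combine this with (14) and with (2) for the bounded response $YI(|Y|\le M)$. Since $E(Z\mid X=x)\le\psi_M(x)$, we find

$$\limsup_n|m_n(x)-m(x)|\le10\varepsilon c_2/c_1+\varepsilon/2\quad\text{a.s.}$$

As $M\to\infty$, $\psi_M\to0$ a.e., so this bound holds for a.e. $x\in G_\varepsilon$. Letting $\varepsilon=2^{-s}\to0$ proves (2).

*Necessity.* We have seen that (5) is necessary, so assume it. Fix $\varepsilon>0$ and put $\theta=\min(1,\Phi(\varepsilon))$. Let $w=(w_j)_{j\ge0}$ be nonnegative Borel functions with $\sum_jw_j\le1$ everywhere. Define a response by

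$$P(|Y|=2^j\mid X=u)=\theta w_j(u)/\Phi(\varepsilon2^j),\qquad j\ge0,$$

with the remaining mass at 0 and with an independent symmetric sign. Then $m\equiv0$ and $E\{\Phi(\varepsilon|Y|)\mid X\}\le1$. Put

$$T_w(x)=\sum_{i=1}^\infty P\big(x\in D_i(X,|Y|)\big).$$

We show that $P(m_n(x)\to0)=0$ whenever $T_w(x)=\infty$ and $np_n(x)\to\infty$.

The events $H_i=\{x\in D_i(X_i,|Y_i|)\}$ are independent, and their probabilities have infinite sum. On $H_i$, let $n(i)$ be the least $n\ge i$ with $X_i\in B_n(x)$ and $np_n\le|Y_i|$. It depends only on $(X_i,|Y_i|)$.

Take $i$ so large that $np_n\ge1$ for all $n\ge i$, condition on $(X_i,|Y_i|)$, and write $n=n(i)$. By Markov's inequality, with probability at least $1/2$ at most $2np_n$ of the other $n-1$ observations fall in $B_n(x)$. In that case the term of $m_n(x)$ containing $Y_i$ has modulus at least $c_1/(3c_2)$. At least one of the two signs of $Y_i$ then gives $|m_n(x)|\ge c_1/(3c_2)$. Hence the event

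$$H_i'=H_i\cap\{|m_{n(i)}(x)|\ge c_1/(3c_2)\}$$

has probability at least $P(H_i)/4$. Lemma 3 gives $P(m_n(x)\to0)<1$. The event $\{m_n(x)\to0\}$ is invariant under finite permutations of the sample, so it has probability zero by the Hewitt–Savage law.

Thus, if some $\varepsilon$ and $w$ give $T_w=\infty$ on a set of positive measure, we have the response described in the theorem. It remains to derive (6) when every $T_w$ is finite a.e.

The map $w\mapsto T_w$ preserves countable convex combinations. By Lemma 5 there is a set $G$ with $\mu(G)>1-\varepsilon$ such that, for all $w$,

$$\int_GT_w\,d\mu=\theta\int\sum_jw_j(u)\frac{N_G(u,2^j)}{\Phi(\varepsilon2^j)}\,\mu(du)\le C.$$

Let $w_j(u)$ be the indicator that $j$ is the first index maximizing the ratio over $0\le j\le J$, and let $J\to\infty$. We find that $\sup_jN_G(u,2^j)/\Phi(\varepsilon2^j)$ is integrable, hence finite a.e. By monotonicity in $t$, $N_G(u,t)=O(\Phi(2\varepsilon t))$ a.e. Replacing $\varepsilon$ by $\varepsilon/2$ gives (6). ∎

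**Proof of Theorem 2.** Let $F_L$ be the set of $x$ in the support such that $\mu(B(x,2h_n))\le Lp_n(x)$ for all $n$. By (7), $\mu(F_L)\to1$ as $L\to\infty$. If $x,u\in F_L$ and $\|x-u\|\le h_n$, then

$$L^{-1}p_n(u)\le p_n(x)\le Lp_n(u).$$

Consequently, for a Borel set $G\subset F_L$ and $u\in G$,

$$N_G(u,t)\le A(u,Lt),\qquad N_G(u,Lt)\ge c(u)A(u,t),\tag{19}$$

where $c(u)=\inf_n\mu(G\cap B_n(u))/p_n(u)$. By Lemma 1, $c(u)>0$ for a.e. $u\in G$.

If (8) holds, choose $L$ with $\mu(F_L)>1-\varepsilon$. The first inequality in (19), with $G=F_L$ and with $\varepsilon/L$ in (8), gives (6).

Conversely, intersect the set in (6) with $F_L$. The second inequality gives $A(u,t)=O(\Phi(L\varepsilon t))$ a.e. on the intersection. Let $\varepsilon=2^{-s}\to0$ and then $L\to\infty$ to obtain (8). Theorem 1 now proves the equivalence.

We turn to the counterexample. Start with the interval $[0,1]$, of generation 0 and mass 1. Put $\ell_0=1$ and $\ell_s=4^{-s-3}\ell_{s-1}$. An interval $Q$ of generation $s-1$, with center $z$, has children $Q_k^+$ and $Q_k^-$, $1\le k\le s$. They are closed intervals of length $\ell_s$, centered at

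$$z+4^{-k}\ell_{s-1}\qquad\text{and}\qquad z-\tfrac12\,4^{-k}\ell_{s-1}$$

respectively. Give them the masses

$$\mu(Q_k^+)=\theta_s4^{-k}\mu(Q),\qquad\mu(Q_k^-)=\theta_s2^{-k}\mu(Q),$$

where $\theta_s\in[3/4,4/3]$ is the normalizing constant. This defines $\mu$. Distinct intervals of generation $s$ are more than $\ell_s$ apart.

Choose integers $n_0=0$, $n_1=1$ and $n_{s+1}>4^sn_s$ such that every interval of generation $s$ has mass at least $n_{s-1}/n_s$. For $n_s\le n<n_{s+1}$ put

$$h_n=\begin{cases}4^{-k}\ell_{s-1}&\text{if }n=4^kn_s,\ 1\le k\le s,\\ \ell_{s-1}&\text{otherwise.}\end{cases}$$

For these $n$ we have $h_n\ge\ell_s$, so $n_{s-1}\le np_n(x)<n_{s+1}$. In particular (5) holds.

Let $x\in Q_l^\pm$ and $n=4^kn_s$ with $1\le k\le s$. The positions of the children give three cases.

- If $k>l$, then $B_n(x)$ contains the child of $x$ and meets no other.
- If $k=l$ and $x\in Q_k^+$, then $B_n(x)$ contains $Q_k^+,\dots,Q_s^+$ and meets no other child.
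- In the remaining cases, $B_n(x)$ contains $Q_k^-$ and meets only children of index at least $k$.

In the first two cases $np_n(x)\asymp4^kn_s\mu(Q_l^\pm)$, and in the third $np_n(x)\asymp2^kn_s\mu(Q)$, with absolute constants. So, as $k$ varies, the areas of these rectangles are comparable to terms of two geometric progressions. All other rectangles with $n_s\le n<n_{s+1}$ have the same height $\mu(Q)$.

Hence the indices $n_s\le n<n_{s+1}$ contribute at most $C\min(t,n_{s+1})$ to $A(x,t)$, and nothing if $n_{s-1}>t$. Summing over $s$ gives $A(x,t)=O(t)$, which is (8).

Now let $\mu(G)>0$ and fix an integer $L\ge1$. Under $\mu$, the choices of a child in successive generations are independent. So a.e. $u\in G$ lies, for infinitely many $s$, in the child $Q_L^+$ of its interval $Q$ of generation $s-1$. By Lemma 1, $\mu(Q\setminus G)/\mu(Q)\to0$ as $s\to\infty$. For large such $s$ we therefore have $\mu(G\cap Q_k^+)\ge\mu(Q_k^+)/2$ for all $k\le L$.

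Put $t=2n_s\mu(Q)$, so that $t\ge2n_{s-1}$. By the second case above, the part of the support in $Q_k^+$ lies in $D_i(u,t)$ whenever $k\le L$ and $i\le4^kn_s$. Counting only $4^{k-1}n_s<i\le4^kn_s$, we get

$$N_G(u,t)\ge\sum_{k=1}^L\frac34\,4^kn_s\cdot\frac38\,4^{-k}\mu(Q)=\frac9{64}Lt.$$

Since $L$ is arbitrary, $\limsup_{t\to\infty}N_G(u,t)/t=\infty$ for a.e. $u\in G$. By Theorem 1, the estimate is not consistent on the integrable responses. ∎

**Proof of Theorem 3.** The balls $B_n(x)$ are concentric, so Fubini's theorem gives

$$\int N_G(u,t)\,\mu(du)=\int_GA(x,t)\,\mu(dx).\tag{20}$$

We deduce two statements, valid for every design and every moment function under (3)–(5).

(a) *If $A(x,t)=O(\Phi(\varepsilon t)/\log^2t)$ a.e. for every $\varepsilon>0$, the estimate is consistent on $L_\Phi$.*

To see this, choose $G$ with $\mu(G)>1-\varepsilon$ on which $A(x,2^j)\le Cj^{-2}\Phi(\varepsilon2^j)$ for all $j\ge1$. By (20), $\sum_{j\ge1}N_G(u,2^j)/\Phi(\varepsilon2^j)$ is integrable. This gives (6), after halving $\varepsilon$.

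(b) *If the estimate is consistent on $L_\Phi$, then $A(x,2^j)=O(j^2\Phi(\varepsilon2^j))$ a.e. for every $\varepsilon>0$.*

Indeed, by (9) and (20), $\sum_{j\ge1}A(x,2^j)/(j^2\Phi(\varepsilon2^j))$ is integrable over $G_\varepsilon$. Almost every $x$ lies in $G_\varepsilon$ for all small $\varepsilon=2^{-s}$.

Next we compare $A$ with $R$. The rectangles of area at most $t$ with $2^k\le n<2^{k+1}$ lie in $[0,2^{k+1}]\times[0,t2^{-k}]$. The rectangle attaining $a_k$ contains a strip over $[2^{k-1},2^k]$ of area at least $a_k/4$. Therefore

$$A(x,t)\le2tR(x,t),\qquad R(x,2^j)-R(x,2^{j-1})\le8\cdot2^{-j}A(x,2^j).\tag{21}$$

By (5), $R(x,t)$ is finite for all $t$, for a.e. $x$.

For part (i), take $\Phi(t)=t(1+t)^{p-1}$. If $p>1+\kappa$, consistency follows from (21) and (a). If the estimate is consistent, (b) and (21) give $R(x,2^j)=O(j^32^{j(p-1)})$ a.e., so $\kappa\le p-1$.

For part (ii) with $\lambda\le1$, take $\Phi(t)=t\exp(t^\lambda)$. Then $L_\Phi$ is the class in the statement. If $\log^+R(x,t)=o(t^\lambda)$ a.e., consistency follows from (21) and (a). Conversely, (b) and (21) give $R(x,2^j)=O(j^3\exp((\varepsilon2^j)^\lambda))$ a.e. for every $\varepsilon>0$, which is the required condition.

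For $\lambda>1$ the class lies between the bounded responses and the class for $\lambda=1$. It therefore remains to show that consistency on bounded responses implies $\log^+R(x,t)=o(t)$ a.e.

Let $Y=\pm1$ be symmetric and independent of $X$. Fix $x$ with $np_n(x)\to\infty$ and $m_n(x)\to0$ a.s., and let $0<\eta<1$. Let $n_k\in[2^k,2^{k+1})$ attain $a_k$. Let $J_k$ consist of $\lfloor\eta2^{k-1}\rfloor$ integers from $(2^{k-1},2^k]$, and put $b_k=|J_k|p_{n_k}$. For large $k$,

$$\eta a_k/8\le b_k\le\eta a_k/2.$$

Let $H_k$ be the event that the number of $i\in J_k$ with $X_i\in B_{n_k}(x)$ lies in $[b_k/2,2b_k]$, and that $Y_i=1$ for all these $i$. The events $H_k$ are independent. Since $b_k\to\infty$, Chebyshev's inequality gives, for large $k$,

$$P(H_k)\ge\tfrac12\,2^{-2b_k}\ge\tfrac12e^{-\eta a_k}.$$

Consider the other observations among the first $n_k$, which are independent of $H_k$. By Markov's inequality and symmetry, with probability at least $1/4$ at most $2a_k$ of them lie in $B_{n_k}(x)$ and their contribution to the numerator of (1) is nonnegative. If this happens together with $H_k$, then

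$$m_{n_k}(x)\ge\frac{c_1b_k/2}{c_2(2a_k+2b_k)}\ge\frac{c_1\eta}{48c_2}.$$

Since $m_n(x)\to0$ a.s., Lemma 3 forces $\sum_ke^{-\eta a_k}<\infty$. Finally, $R(x,t)\le e^{\eta t}\sum_ke^{-\eta a_k}$, and $\eta$ is arbitrary. ∎

**Proof of Theorem 4.** Let $Q_l(x)$ be the interval of length $3^{-l}$ in the construction of the Cantor set that contains $x$. Distinct intervals of that length are at least $3^{-l}$ apart, and each has at least the fraction $q$ of the mass of its parent. Hence

$$\mu(B(x,h))\asymp\mu(Q_l(x))\qquad\text{for }3^{-l-1}<h\le3^{-l}.$$

In particular (7) holds. For $3^{l/\delta}\le n<3^{(l+1)/\delta}$ we obtain

$$np_n(x)\asymp e^{S_l},\qquad S_l=l\delta^{-1}\log3+\log\mu(Q_l(x)).$$

Under $\mu$, the sequence $S_l$ is a random walk with steps

$$\sigma_1=\delta^{-1}\log3+\log q,\qquad\sigma_2=\delta^{-1}\log3+\log(1-q),$$

taken with probabilities $q$ and $1-q$. Its mean step is $(\delta^{-1}-\delta_2^{-1})\log3$.

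If $\delta\ge\delta_2$, the mean is not positive, so almost surely $S_l$ does not tend to $+\infty$. Then (5) fails, which proves (iii).

If $\delta<\delta_2$, then $S_l/l$ has a positive limit a.e. So (4) and (5) hold, and Theorem 2 applies. Grouping the rectangles according to $l$ gives, for a suitable $l_0$,

$$c\sum_{l\ge l_0}e^{S_l}I(e^{S_l}\le ct)\le A(x,t)\le C\sum_{l\ge0}e^{S_l}I(e^{S_l}\le Ct).\tag{22}$$

For the lower bound we use the disjoint strips over $[3^{l/\delta},3^{(l+1)/\delta}-1]$.

If $\delta<\delta_1$, both steps are positive. Then (22) gives $A(x,t)=O(t)$, which proves (i).

Let $\delta_1\le\delta<\delta_2$, so that $\sigma_1\le0<\sigma_2$. Let $V_j$ be the number of visits of the walk to $[j,j+1)$. Choose $l_1$ such that, with probability at least $1/2$, $S_l\ge1$ for all $l\ge l_1$. The strong Markov property gives $P(V_j>rl_1)\le2^{-r}$ for all $j$ and all integers $r\ge0$. By the Borel–Cantelli lemma, $V_j=O(\log j)$ a.e. as $j\to\infty$. The walk is negative only finitely often, so (22) yields

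$$A(x,t)=O(t\log\log t)\quad\text{a.e.}$$

This proves the first assertion of (ii).

For the second, note that for each $L$ there is a sequence of $L$ steps whose partial sums all lie in $[\sigma_1,\sigma_2]$: take $\sigma_1$ when the current sum is positive, and $\sigma_2$ otherwise. This sequence has probability at least $q^L$.

Cut the time axis into consecutive blocks, the $i$th of length $L_i=\lfloor\log i/\log(1/q)\rfloor$. The $i$th block follows the prescribed steps with probability at least $1/i$, independently of the others. So, for a.e. $x$, infinitely many blocks do. The $i$th block starts at a time $l\asymp i\log i$, and there $S_l\asymp l$. For a block that follows the prescribed steps, (22) with $t=Ce^{S_l}$ and $C$ large gives

$$A(x,t)\ge ctL_i\ge ct\log\log t.$$

Hence (8) fails whenever $\Phi(t)=o(t\log\log t)$. This completes the proof of Theorem 4. ∎
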